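\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Mart}{\mathrm{Mart}(\Omega)}
\newcommand{\PP}{\mathfrak P}
\newcommand{\DD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mach}{\mathsf C}

\begin{document}

\title{Undecidability of Martingale Calibration and\\ the Linear Limit of Nonlinear Pricing-Hedging Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The aim of this paper is to determine whether the linear limit of Entropy Martingale Optimal Transport (EMOT) can be computed. We consider one asset and two dates, with calls on the asset at both dates and on its average. The three implied laws have step densities with rational data, so a market is a finite list of rational numbers. Without the Asian calls, absence of arbitrage is decided by the convex order. We prove that with them it is undecidable. Even on markets known to be free of arbitrage, no algorithm computes the robust price of one fixed piecewise linear claim to a prescribed accuracy. The nonlinear subhedging value with Wasserstein penalization is computable and converges to this price. However, neither for this penalization nor for divergences is there a computable rate of convergence. We also prove that it is undecidable whether four given step densities are the laws of $X$, $Y$, $X+Y$ and $X-Y$ for some pair of random variables.
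\end{abstract}

\section{Introduction}

We study the limit, as $\lambda\uparrow\infty$,
\begin{equation}\label{limit}
\PP_\lambda(c):=\inf_{Q\in\Mart}\big(E_Q[c]+\lambda\DD(Q)\big)\ \uparrow\ \inf_{Q\in\mathcal M(\mu)}E_Q[c]=:\PP_\infty(c).
\end{equation}
On the left is the EMOT problem of Doldi and Frittelli \cite{DF}, in which $\DD$ penalizes the distance of a martingale measure from the market data $\mu$. Their duality identifies it with a nonlinear subhedging value of the claim $c$. On the right is the usual robust price, an infimum over the set $\mathcal M(\mu)$ of exactly calibrated martingale measures.

The framework of \cite{DF} allows Asian and other path dependent options as static hedges, and it gives the convergence \eqref{limit} without a rate. Two questions follow. Which test replaces the convex order once such options are quoted? How large must $\lambda$ be for a given accuracy? We show that no algorithm answers either question, already for one asset, two dates and one family of Asian calls.

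\subsection{Calibration and robust pricing}

\paragraph{Vanilla options}
Call prices at all strikes determine the law of the asset at each maturity. By Strassen's theorem \cite{Str}, a martingale with these laws exists if and only if they increase in convex order. Explicit tests for finitely many quotes are given by Carr and Madan \cite{CM} and Davis and Hobson \cite{DH}. The robust price is then a Martingale Optimal Transport (MOT) problem \cite{BHP}. On the real line it is continuous in the marginals \cite{BP,Wie} and is approximated by linear programs \cite{GO}.

\paragraph{Other static options}
For general families of options, absence of arbitrage is still equivalent, under suitable assumptions, to the existence of a calibrated martingale measure (Acciaio et al.\ \cite{ABPS}). This criterion quantifies over all portfolios. The strength of Strassen's theorem is that on the line it reduces them to calendar spreads. Our results rule out any effective reduction of this kind when Asian calls are added.

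\paragraph{Stability and complexity}
In dimension two or more, MOT is discontinuous in the marginals (Br\"uckerhoff and Juillet \cite{BJ}; see \cite{BHaP} for convergence in total variation). Rates under nondegeneracy assumptions are obtained by Mattesini and Wiesel \cite{MW} and, for a Wasserstein penalization, by Chen et al.\ \cite{CXZ}. Discontinuity concerns inexact data, whereas our data are finite and exact.

NP-hardness is known for multi-asset price bounds \cite{BePo}, for discrete problems with a prescribed sum \cite{Haus}, and in discrete tomography \cite{GGP}. De Loera and Onn \cite{DO} show that three-way transportation polytopes encode every bounded linear program. These results concern problems which an algorithm can solve, given enough time.

\subsection{Undecidability}

We prove the following statements.
\begin{enumerate}
\item It is undecidable whether some martingale $(X_1,X_2)$ has prescribed step densities for $X_1$, $X_2$ and $(X_1+X_2)/2$ (Corollary \ref{cor:main}).
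\item When such a martingale is known to exist, the robust price of a fixed Lipschitz claim cannot be computed to a prescribed accuracy (Corollary \ref{cor:main}).
\item With Wasserstein penalization the nonlinear value is computable (Proposition \ref{prop:emot}). The convergence \eqref{limit} has no computable rate, for this penalization or for divergences (Theorem \ref{thm:rate}).
\item The number of calls needed to build an arbitrage has no computable bound (Corollary \ref{cor:arb}).
\item For two assets and one date, consistency of the calls on the assets, their sum and their spread is undecidable (Theorem \ref{thm:two}).
\end{enumerate}

There are two obstacles. First, the data are one dimensional and absolutely continuous. The standard simulation of a Turing machine by piecewise affine maps uses two real variables \cite{KCG}, and a computation stored at exact points of the line is invisible to a density. We use linear inequalities between functions of one variable. The $n$th step of the computation is stored on an interval of exponentially small length, and the precision is checked again at every step.

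Second, the marginals must force a calibrated measure onto prescribed segments, although the segments are related by dilations. We force them in two stages. The martingale property first fixes the segments that copy and add functions. These then supply the second moments needed to fix the segments that dilate.

Several ingredients are classical. The coding of two counters by powers of $2$ and $3$ is Minsky's \cite{Min}. Checking a zero test on a side branch is an idea of Lincoln et al.\ \cite{LMSS}. The closed staircases of Section \ref{sec:two} are the switching components of discrete tomography \cite{Rys}.

Our results are worst case statements. The densities have many steps and many gaps, and we claim nothing about typical quotes. We also leave open the case of the three laws of $X$, $Y$ and $X+Y$ without a martingale constraint, which is the joint mixability problem \cite{WW}. Table \ref{tab} summarizes the picture.

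\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Calls quoted on & Consistency & Robust price\\ \hline
$X_1,\ X_2$ (one asset) & decidable & computable\\
$X_1,\ X_2,\ (X_1+X_2)/2$ (one asset) & undecidable & not computable\\ \hline
$X,\ Y$ (two assets) & always holds & computable\\
$X,\ Y,\ X+Y,\ X-Y$ (two assets) & undecidable & \\
\end{tabular}
\caption{Markets given by step densities with rational data.}\label{tab}
\end{table}

\section{The Undecidability Theorem}

\subsection{Setting}

A \emph{histogram} is a finite nonnegative measure on $\R$ whose density is a compactly supported step function with rational breakpoints and rational values. A \emph{market} is a triple $\mu=(\mu_1,\mu_2,\mu_3)$ of probability histograms on $[0,\infty)$. Let $R$ be the least integer such that $[0,R]$ carries all three, and let $\Omega=[0,R]^2$ with coordinates $X_1,X_2$. Put
\[
Z_1=X_1,\qquad Z_2=X_2,\qquad Z_3=\tfrac12(X_1+X_2),
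\]
and let $Q_j$ be the law of $Z_j$ under $Q$. We write $\Mart$ for the probability measures with $E_Q[X_2\mid X_1]=X_1$. The spot price is the mean of $X_1$ and plays no further role. Set
\[
\mathcal M(\mu)=\{Q\in\Mart\mid Q_j=\mu_j,\ j=1,2,3\}.
\]
The market is \emph{consistent} if $\mathcal M(\mu)\neq\emptyset$. The claim we use throughout is
\[
c^*=-\big(\min\{X_1-3,\ 2-X_2\}\big)^+ .
\]

\begin{definition}
A \emph{two-counter machine} has finitely many states, among them distinct starting and halting states, and counters $n_2,n_3\geq0$ which are initially zero. Each non-halting state $q$ has one instruction, involving some $p\in\{2,3\}$:
\begin{itemize}
\item an \emph{increment}: add one to $n_p$ and go to $q'$; or
\item a \emph{test}: if $n_p=0$ go to $q'$, otherwise subtract one from $n_p$ and go to $q''$.
\end{itemize}
\end{definition}

By Minsky's theorem \cite[Chapter 14]{Min}, the halting problem for Turing machines reduces to that for two-counter machines. In particular, no algorithm decides whether a given two-counter machine halts.

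\subsection{Examples}

\begin{example}[Vanilla options only]
Drop the constraint on $Z_3$. Consistency then means that $\mu_1,\mu_2$ are in convex order, which is a comparison of two piecewise quadratic functions. The price of $c^*$ is also computable. For a smooth approximation of $c^*$, \cite[Theorem 2.4 and Remark 2.5]{BLO} give dual optimizers with explicit Lipschitz constants on the convex hull $J$ of the support of $\mu_2$. On $J^2$ the Wasserstein penalization is therefore exact from an explicit $\lambda$ on, and the discretization in the Appendix applies.
\end{example}

\begin{example}[Penalizations]\label{ex:pen}
We consider the two penalizations
\[
\DD^W(Q)=\sum_{j=1}^3W_1(Q_j,\mu_j),\qquad
\DD^F(Q)=\sum_{j=1}^3\int F\Big(\frac{\mathrm dQ_j}{\mathrm d\mu_j}\Big)\dd\mu_j .
\]
Here $F:[0,\infty)\to[0,\infty]$ is convex, finite near $1$, and vanishes exactly at $1$. We set $\DD^F(Q)=\infty$ unless $Q_j\ll\mu_j$ for all $j$. Relative entropy is a special case.
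\end{example}

\subsection{The main results}

\begin{theorem}\label{thm:main}
There is an algorithm which, given a two-counter machine $\mach$, returns markets $\mu,\mu'$ and rational numbers $\delta,C>0$ with the following properties.
\begin{itemize}
\item[(i)] The market $\mu$ is consistent. In it, $\PP_\infty(c^*)=0$ if $\mach$ halts, and $\PP_\infty(c^*)\leq-\delta$ otherwise.
\item[(ii)] The market $\mu'$ is consistent if and only if $\mach$ does not halt.
\item[(iii)] If $\mach$ makes at least $N\geq1$ steps, there is $Q\in\Mart$ with $Q_1=\mu_1$, $Q_3=\mu_3$, $Q_2\ll\mu_2$ and
\[
\Big|\frac{\mathrm dQ_2}{\mathrm d\mu_2}-1\Big|\leq C3^{-N},\qquad E_Q[c^*]\leq-\delta .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
No algorithm decides whether a market is consistent. No algorithm, given a consistent market and a rational $\varepsilon>0$, computes $\PP_\infty(c^*)$ to within $\varepsilon$.
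\end{corollary}

\begin{proof}
Either algorithm would decide whether $\mach$ halts: the first by (ii), the second by (i) with $\varepsilon=\delta/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Lemmas \ref{lem:ineq} and \ref{lem:ports} turn the machine into one linear equation between measures on the line. We then build a martingale measure from each solution. Lemmas \ref{lem:cells}--\ref{lem:links} show that every calibrated martingale measure yields a solution.

\subsubsection{From the machine to a linear equation}

Encode the counters by the number $2^{-n_2}3^{-n_3}$. Let $\Sigma$ be the set of all such numbers, and $\Sigma_p$ the subset where $n_p=0$. Consider Borel functions
\[
U,\quad U_A\ \ (A\in\{\Sigma,\Sigma_2,\Sigma_3\}),\quad G_q\ \ (q\text{ a state}),\quad \theta
\]
from $(0,1]$ to $[0,1]$, subject to the following inequalities for almost every $t$:
\begin{align}
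&U\big(\tfrac{1+t}2\big)\leq\tfrac12U(t),\qquad U_A(t)\leq U(t),\qquad U_A(t/p)\leq U_A(t)\ \text{ if }1/p\in A;\label{i1}\\
&G_q(t)\leq3G_{q'}(t/p)+3U_\Sigma(t)\qquad\text{for each increment};\label{i2}\\
&G_q(t)\leq3G_{q'}(t)+3U_{\Sigma_p}(t)\qquad\text{for each test};\label{i3}\\
&G_q(t/p)\leq3G_{q''}(t)+3U_\Sigma(t)\qquad\text{for each test};\label{i4}\\
&G_{\rm halt}(t)\leq0,\qquad\theta(t)\leq\theta\big(\tfrac{1+t}2\big),\qquad\theta(t)\leq3G_{\rm start}\big(\tfrac{2+t}3\big).\label{i5}
\end{align}
Here $p\in\{2,3\}$. We allow $N=\infty$ below, with $3^{-\infty}=0$.

\begin{lemma}\label{lem:ineq}
\begin{itemize}
\item[(a)] If $\mach$ halts, every solution of \eqref{i1}--\eqref{i5} has $\theta=0$ a.e.
\item[(b)] If $\mach$ makes at least $N$ steps, $1\leq N\leq\infty$, there are functions with $\theta\equiv1$ which satisfy each inequality up to an additive error $3^{-N}$.
\end{itemize}
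\end{lemma}

\begin{proof}
Let $(q_n,s_n)$ be the state and the encoded counters after $n$ steps. Note that $1/s_n$ is an integer and $1/s_n\leq3^n$.

(a) Iterating \eqref{i1} gives $U(u)\leq2(1-u)$, and then $U_A(su)\leq2(1-u)$, for every $s\in A$ and a.e.\ $u\in(0,1]$. We claim that $G_{q_n}(s_nu)\leq C_n(1-u)$ a.e., for finite constants $C_n$. This holds at the halting step. It passes from $n+1$ to $n$ as follows:
\begin{itemize}
\item for an increment, use \eqref{i2} with $t=s_nu$;
\item for a test with $n_p=0$, use \eqref{i3} with $t=s_nu$;
\item for a test with $n_p>0$, use \eqref{i4} with $t=s_{n+1}u$.
\end{itemize}
Since $s_0=1$, \eqref{i5} gives $\theta(t)\leq C_0(1-t)$ a.e. It also gives $\theta(t)\leq\theta(1-2^{-m}(1-t))$ for all $m$, and so $\theta=0$ a.e.

(b) Put $\varepsilon_n=3^{-n-1}$ and define
\begin{gather*}
U(t)=1-t,\qquad U_A(t)=\min\{1-t/s\mid s\in A,\ s\geq t\},\qquad\theta=1,\\
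G_q(t)=\max\{\varepsilon_n\mid n<N,\ q_n=q,\ s_n(1-\varepsilon_n)\leq t\leq s_n\},
\end{gather*}
with $\max\emptyset=0$. Then \eqref{i1} and \eqref{i5} hold.

Fix $n<N$ and $u\in[1-\varepsilon_n,1]$, and let $k=1/s_n$. An element of $\Sigma$ below $s_n$ is at most $1/(k+1)<s_nu$. An element $s$ above $s_n$ is at least $1/(k-1)$, so that $1-s_nu/s\geq1/k>\varepsilon_n$. Hence, for any $A\subseteq\Sigma$ for which the formula defines $U_A(s_nu)$,
\begin{equation}\label{sep}
U_A(s_nu)\geq1-u,\qquad\text{and}\qquad U_A(s_nu)\geq\varepsilon_n\ \text{ if }s_n\notin A .
\end{equation}
Consider one of \eqref{i2}--\eqref{i4} with $q=q_n$, at a point where the argument on the left is $s_nu$ and the value on the left is $\varepsilon_n$. If $n=N-1$, this value is $3^{-N}$ and there is nothing to prove. Otherwise, note that $U_\Sigma(t)=U_{\Sigma/p}(t/p)$. So the last term on the right is $3U_A(s_nu)$, with $A=\Sigma$, $\Sigma_p$ or $\Sigma/p$ respectively.

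If the inequality describes the branch of a test that the machine does not take, then $s_n\notin A$ and \eqref{sep} proves it. If it describes the step taken, its right side is
\[
3G_{q_{n+1}}(s_{n+1}u)+3U_A(s_nu).
\]
The first term is at least $3\varepsilon_{n+1}=\varepsilon_n$ when $1-u\leq\varepsilon_{n+1}$. Otherwise the second term is, by \eqref{sep}.
\end{proof}

\begin{definition}
A \emph{port system} consists of finitely many \emph{variables} $i$ and \emph{ports} $k$. Each port has a variable $i(k)$, a sign $\epsilon_k=\pm1$ and a map $\varphi_k(t)=p_k+\beta_kt$ on $[0,1]$, with rational \emph{origin} $p_k\geq0$ and rational \emph{slope} $\beta_k\in(0,1]$. Each variable has at least one port. For Borel functions $f_i:[0,1]\to[0,1]$ set
\[
Lf=\sum_k\epsilon_k\,(\varphi_k)_\#\big(f_{i(k)}(t)\dd t\big).
\]
We call $f$ a \emph{solution} if $Lf=0$. The system is \emph{reduced} if its variables are divided into \emph{rigid variables} and \emph{links} so that:
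\begin{itemize}
\item all ports of a rigid variable have the same slope;
\item a link has exactly two ports, of opposite signs, and each has the same range as a port of some rigid variable;
\item the origins of all the ports of links are at mutual distance at least $100$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ports}
From $\mach$ one can compute a reduced port system, a rigid variable $\theta$ and a constant $C_0$ such that:
\begin{itemize}
\item[(a)] if $\mach$ halts, every solution has $f_\theta=0$ a.e.;
\item[(b)] if $\mach$ makes at least $N$ steps, $1\leq N\leq\infty$, there is $f$ with $f_\theta\equiv1$ for which the density of $Lf$ is bounded in absolute value by $C_03^{-N}$.
\end{itemize}
\end{lemma}

\begin{proof}
For each term $g(at+b)$ in \eqref{i1}--\eqref{i5}, split $[0,1]$ into $[b,a+b]$ and at most two other intervals. Let $\psi_j$ be their increasing affine parametrizations, with slopes $a_j$. For new variables $g_j$, the equation
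\[
g\dd t-\sum_ja_j(\psi_j)_\#(g_j\dd t)=0
\]
says that $g_j=g\circ\psi_j$. Each inequality now has the form $\sum_jc_jg_j(t)\leq0$. Replace it by
\[
\Big(\sum_jc_jg_j+g_0\sum_j|c_j|\Big)\dd t=0,
\]
with a new variable $g_0$ taking values in $[0,1]$. Translate all these equations to disjoint unit intervals and add them. Clear denominators and write each integer coefficient as a sum of signs. This gives a port system satisfying (a) and (b), by Lemma \ref{lem:ineq}.

To reduce it, choose for each port $k$ two integers $p_k',p_k''$ to the right of all existing ranges, all of them at mutual distance at least $100$. Replace the port $k$ by the port $(+,p_k'+t)$ of the same variable. Add
\begin{itemize}
\item a link with ports $(-,p_k'+t)$ and $(+,p_k''+\beta_kt)$;
\item a rigid variable with ports $(-,p_k''+\beta_kt)$ and $(\epsilon_k,\varphi_k)$.
\end{itemize}
On the new ranges, $Lf=0$ says that both new variables equal $f_{i(k)}$. When they do, $Lf$ is unchanged. The old variables are now rigid.
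\end{proof}

\subsubsection{From the linear equation to a market}

Until the last step we work with finite, compactly supported measures on $\R^2$, with coordinates $X,Y$ and with $S=X+Y$. The \emph{marginals} of such a measure are its images under $X$, $Y$ and $S$. It is a \emph{martingale measure} if $\int\Delta(X)(Y-X)\dd\pi=0$ for every bounded Borel $\Delta$. A \emph{segment with weight $w$} is the image of $w(t)\dd t$ under an affine map on $[0,1]$.

\paragraph{Blocks}
A \emph{block} is specified by the following rational data:
\begin{itemize}
\item points $y_1,y_2,y_3$ at mutual distance at least $100$;
\item nonzero numbers $v_1,v_2,v_3$ with $\sum v_j=\sum v_jy_j=0$;
\item a position $x$ and a shift $d$ with $|d|\geq100$;
\item slopes $\beta,\beta'\in(0,1]$ and $\sigma$ with $2\max(\beta,\beta')\leq\sigma\leq4$.
\end{itemize}
Put $\omega=\sum v_j^+=\sum v_j^-$, $\bar y=\sum v_j^+y_j/\omega=\sum v_j^-y_j/\omega$ and $\chi=\sigma-\beta$. Given $u:[0,1]\to[0,1]$, the \emph{first source} of the block consists of three \emph{branches} and one \emph{balancing segment}:
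\begin{align*}
t&\mapsto(x+\chi t,\ y_j+\beta t)&&\text{with weight }v_j^-+v_ju(t),\quad j=1,2,3,\\
t&\mapsto\big(x+\chi t,\ 2x-\bar y+(2\chi-\beta)t\big)&&\text{with weight }\omega .
\end{align*}
The \emph{second source} is defined in the same way, with $(x,y_j,\bar y,\beta)$ replaced by $(x+d,y_j-d,\bar y-d,\beta')$ and with branch weights $v_j^+-v_ju(t)$. Let $K(u)$ be the sum of the eight segments.

All weights are nonnegative, and along each segment $X$, $Y$ and $S$ have positive slopes. In each source the branch weights have sum $\omega$, and the mean of $Y$ given $t$ equals $X$. So each source is a martingale measure, with an $X$-marginal that does not depend on $u$. On the $j$th branch of either source $S=x+y_j+\sigma t$, and the two weights add up to $|v_j|$. So the $S$-marginal of $K(u)$ does not depend on $u$ either. The $Y$-marginal of $K(u)-K(0)$ is
\begin{equation}\label{block}
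\sum_jv_j\Big[(y_j+\beta t)_\#(u\dd t)-(y_j-d+\beta't)_\#(u\dd t)\Big].
\end{equation}

Take the system of Lemma \ref{lem:ports}. Let $[0,C_1]$ contain the ranges of all ports, with $C_1$ an integer, and set
\[
H=C_1+100,\qquad\Gamma=2\delta_0-\delta_H-\delta_{-H}.
\]

\paragraph{Lever blocks}
Fix a rigid variable, with slope $\beta$. The measure $\Gamma*\sum\epsilon_k\delta_{p_k}$, where the sum runs over its ports, has zero mass and zero first moment. Write it without cancellation as $\sum_{j=1}^nc_j\delta_{a_j}$. Replace the list of coefficients by
\[
c_1+e_1,\ \dots,\ c_n+e_n,\ -e_1,\ \dots,\ -e_n,
\]
attached to the points $a_1,\dots,a_n,a_1,\dots,a_n$. The $2n$ partial sums are distinct affine functions of $e$. We can therefore find rational $e_j>2$ for which they take distinct values. Rename the new list $(c_j,a_j)$, with $j$ taken modulo $2n$. Every point of the list now carries both a positive and a negative coefficient. Define \emph{masses} and \emph{nodes} by
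\[
m_j=m_0+c_1+\dots+c_j,\qquad z_j=\frac{B+c_1a_1+\dots+c_ja_j}{m_j}.
\]
Both sequences have period $2n$. Choose $m_0$, for each rigid variable in turn, so that the masses of all rigid variables are positive and pairwise distinct. Then choose one $B$ so large that all nodes exceed $H+C_1+200$ and are at mutual distance at least $100$. Let $D=H+200+\max z$, the maximum being over all nodes.

The $j$th \emph{lever block} of the variable has
\[
y=(a_j,z_{j-1},z_j),\qquad v=(c_j,m_{j-1},-m_j),\qquad d=D,\qquad\beta'=\beta,\qquad\sigma=2\beta .
\]
The definitions of $m_j$ and $z_j$ give the two conditions on $v$. All its segments are parallel to the diagonal.

\paragraph{Link blocks}
A link with ports $(+,p+\beta t)$ and $(-,p'+\beta't)$ has two \emph{link blocks}, indexed by $b\in\{0,1\}$:
\[
y=(p-bD-H,\ p-bD,\ p-bD+H),\qquad v=(-1)^b(-1,2,-1),
\]
with $d=p-p'$, slopes $\beta,\beta'$ and $\sigma=4$.

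\paragraph{The measure}
Number all blocks $n=1,\dots,n_*$, so that the last is a lever block of $\theta$ with $c_j<0$. Let $M$ be an integer bound for $|X|,|Y|,|S|$ on all segments when all positions are $0$. Give block $n$ the position $x_n=10^nM$. Let $\kappa(f)$ be the sum of the measures $K(f_i)$ over all blocks, where $i$ is the variable of the block.

This is a martingale measure whose $X$- and $S$-marginals do not depend on $f$. When we sum \eqref{block} over the lever blocks of one variable, the terms at the nodes cancel. Adding the link blocks, we obtain
\begin{equation}\label{ymarg}
Y_\#\kappa(f)-Y_\#\kappa(0)=(\delta_0-\delta_{-D})*\Gamma*Lf .
\end{equation}
The marginals of $\kappa(0)$ are histograms. We call a martingale measure \emph{calibrated} if it has these marginals. By \eqref{ymarg}, $\kappa(f)$ is calibrated whenever $f$ is a solution.

\subsubsection{The calibrated measures}

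Fix a calibrated $\pi$. The \emph{cell} of a segment is the set of points whose $X$ and $S$ lie in the $X$-range and the $S$-range of that segment. The cells are pairwise disjoint. On a cell, let $\xi,\eta,\zeta$ be the values of $X,Y,S$ minus their values at the point $t=0$ of the segment. Thus $\zeta=\xi+\eta$, and $|\eta|\leq4$ on the cell of a branch.

\begin{lemma}\label{lem:cells}
The measure $\pi$ is carried by the cells. On the cell of a balancing segment, $Y$ lies $\pi$-a.e.\ in the $Y$-range of that segment. If $\pi$ is carried by the segments on the eight cells of a block, then it equals $K(u)$ there, for some $u:[0,1]\to[0,1]$.
\end{lemma}

\begin{proof}
Almost everywhere, $X$ is within $M$ of some $x_n$, $Y$ is within $M$ of $0$ or of some $2x_m$, and $S$ is within $M$ of some $x_l$ or $3x_l$. These centres are multiples of $10M$, so the relation $X+Y=S$ holds exactly between them. By uniqueness of decimal expansions, the only possibilities are $(x_n,0,x_n)$ and $(x_n,2x_n,3x_n)$.

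In the first case the point is in the cell of a branch of block $n$, because both sources have the same three $S$-ranges. In the second case, the two balancing segments start at values of $(X,Y,S)$ which differ by $(d,3d,4d)$, and their ranges have length at most $12$. Since $|d|\geq100$, the three coordinates must belong to the same balancing segment.

For the last claim, consider the first source. The $X$-marginal shows that its segments have weights, which add up to $2\omega$. The $S$-marginal gives weight $\omega$ to the balancing segment. So the branch weights satisfy $\sum w_j=\omega$, and the martingale property gives $\sum w_jy_j=\omega\bar y$. Vectors with zero mass and zero first moment on three distinct points form a line. Hence $w=v^-+uv$, and $w\geq0$ gives $0\leq u\leq1$. The second source is treated in the same way, and the $S$-marginal shows that it has the same $u$.
\end{proof}

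\begin{lemma}\label{lem:levers}
For each rigid variable $i$ there is $f_i:[0,1]\to[0,1]$ such that $\pi=K(f_i)$ on all its lever blocks.
\end{lemma}

\begin{proof}
In the $j$th lever block of a variable put
\[
B_j=m_j(z_j-a_j)=m_{j-1}(z_{j-1}-a_j)>0 .
\]
Let $A=a_j$ for the first source and $A=a_j-D$ for the second. Give each segment the label $\gamma$ for which it starts at $Y=A+\gamma B_j$. In both sources the three branches then have the labels $0$, $1/m_{j-1}$ and $1/m_j$. On each cell, using $(\xi-\eta)^2=\zeta^2-4\xi\eta$ and $\eta=Y-A-\gamma B_j$, we get
\begin{equation}\label{cert}
\frac{(\xi-\eta)^2}{4B_j}=\Big(\frac{\zeta^2}{4B_j}+\gamma\zeta\Big)-\gamma\eta-\frac{\xi(X-A)}{B_j}-\frac{\xi}{B_j}(Y-X).
\end{equation}
Extend each of the four terms on the right by zero to the cells of the link blocks. The first term is a function of $S$, since branches sharing an $S$-range have the same $\zeta$, $\gamma$ and $B_j$. The third is a function of $X$. The fourth has the form $\Delta(X)(Y-X)$.

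The second term is a function of $Y$. Indeed, $\gamma\eta$ vanishes on the two zones
\[
[-H-4,\ H+C_1+4]-bD,\qquad b=0,1,
\]
which contain the $Y$-values of all branch cells except those at nodes. Within distance $4$ of $z_j-bD$ it equals $(Y-z_j+bD)/m_j$, for both lever blocks that use this node. The remaining $Y$-values lie in the ranges of the balancing segments. All these sets are disjoint.

So the right side of \eqref{cert} has the same integral under $\pi$ as under $\kappa(0)$, namely zero. Therefore $\xi=\eta$ a.e.\ on the lever cells, that is, $\pi$ is carried by their segments. By Lemma \ref{lem:cells}, $\pi=K(u_j)$ on the $j$th lever block. Near $z_j$, the $Y$-marginal of $\pi-\kappa(0)$ is the image of $m_j(u_{j+1}-u_j)\dd t$. It vanishes, so all the $u_j$ agree.
\end{proof}

\begin{lemma}\label{lem:links}
The functions $f_i$ of Lemma \ref{lem:levers} extend to a solution of the port system.
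\end{lemma}

\begin{proof}
Let $L_rf$ be the part of $Lf$ which comes from the rigid variables. The lever blocks contribute $(\delta_0-\delta_{-D})*\Gamma*L_rf$ to the $Y$-marginal of $\pi-\kappa(0)$.

Fix a source of a link block with index $b$, and let $p$ be the origin of the corresponding port. For $l=-1,0,1$, the window
\[
p-bD+lH+[-4,4]
\]
contains the $Y$-values of one branch cell of this source, and of no other link cell. Translate the three windows to $[-4,4]$. The three lever contributions become multiples of one and the same measure, with factors $-1,2,-1$, so they add up to zero. The $Y$-marginal of $\pi-\kappa(0)$ is zero. Hence the integral of $\eta^2$ over the union of the three branch cells is the same under $\pi$ and $\kappa(0)$.

Let a segment of the block have $X$-slope $\chi$ and $Y$-slope $\alpha$. On its cell,
\begin{equation}\label{quad}
\frac{\xi^2}{\chi}+\frac{\eta^2}{\alpha}-\frac{\zeta^2}{\chi+\alpha}=\frac{(\alpha\xi-\chi\eta)^2}{\chi\alpha(\chi+\alpha)} .
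\end{equation}
Integrate over the eight cells. The first and third terms on the left are determined by the $X$- and $S$-marginals. The second is determined by the $Y$-marginal on the balancing cells, and by the previous paragraph on the branch cells. So the total equals its value under $\kappa(0)$, which is zero. Thus $\pi$ is carried by the segments, and by Lemma \ref{lem:cells} it equals some $K(u)$ on the block.

Assign to each link the function $u$ of its block with $b=0$. On $[0,C_1]$, the $Y$-marginal of $\pi-\kappa(0)$ is then $2Lf$. Hence $Lf=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $k_1=x_{n_*}+D-1$ and $k_2=H+C_1+100-D$, and consider the payoff
\[
g=\big(\min\{X-k_1,\ k_2-Y\}\big)^+ .
\]
Only the second source of the last block has $X>k_1$. Among its segments, only the branch starting at $Y=a_j-D$ has $Y<k_2$. So $g\geq1$ on this branch and $g=0$ on all other segments. Under $\kappa(f)$ this branch has weight $|c_j|f_\theta$, because $c_j<0$.

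If $\mach$ halts, Lemmas \ref{lem:ports}(a), \ref{lem:levers} and \ref{lem:links} give $\int g\dd\pi=0$ for every calibrated $\pi$. If it does not, Lemma \ref{lem:ports}(b) gives a calibrated $\kappa(f)$ with $\int g\dd\kappa(f)\geq|c_j|$.

Apply to both coordinates the increasing affine map which sends $k_2$ to $2$ and $k_1$ to $3$, and normalize the mass. The coordinates were at least $-H-D$, so they become at least $1$. The martingale property is preserved and $g$ becomes $-(k_1-k_2)c^*$. The marginals of $\kappa(0)$, with $S$ replaced by $S/2$, become a consistent market $\mu$. This proves (i), with
\[
\delta=\frac{|c_j|}{(k_1-k_2)\,\kappa(0)(\R^2)} .
\]

For (ii), let $\tau$ be the second source of the last block, taken with $u\equiv1$. It is a martingale measure and $\int g\dd\tau>0$. Consider the marginals of $\kappa(0)-\tau$. If $\mach$ does not halt, they are those of the nonnegative martingale measure $\kappa(f)-\tau$. If $\mach$ halts, no martingale measure $\pi'$ has them, since $\pi'+\tau$ would be calibrated and would give $g$ a positive integral. If the three marginals are nonnegative, normalize them as above to obtain $\mu'$. Otherwise $\mach$ halts, and we let $\mu'$ be a fixed inconsistent market.

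For (iii), take $f$ from Lemma \ref{lem:ports}(b) and let $Q$ be the normalization of $\kappa(f)$. Its first and third marginals are exact, and $E_Q[c^*]\leq-\delta$. The measure \eqref{ymarg} has density at most $2C_03^{-N}$ in absolute value. It is carried by the ranges of the ports of rigid variables, translated by $lH-bD$ with $l\in\{-1,0,1\}$ and $b\in\{0,1\}$. Under $\kappa(0)$, the lever branches at $a_j$ and $a_j-D$ have weights $c_j^-$ and $c_j^+$, and each point of the list carries coefficients of both signs. So on these sets the density of $Y_\#\kappa(0)$ is at least $\min|c_j|$, the minimum being over all lever blocks. We may take $C=2C_0/\min|c_j|$.
\end{proof}

\section{Convergence of EMOT}

For either penalization of Example \ref{ex:pen}, $\DD(Q^n)\to0$ implies $Q^n_j\to\mu_j$ weakly. Since $\Mart$ is weakly compact, \eqref{limit} holds for every continuous $c$. With the Wasserstein penalization each term of the limit is computable.

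\begin{proposition}\label{prop:emot}
Let $\DD=\DD^W$, let $\lambda>0$ be rational and let $c\in\{0,c^*\}$. Then
\begin{equation}\label{dual}
\PP_\lambda(c)=\sup\Big\{\sum_{j=1}^3\int\phi_j\dd\mu_j\ \Big|\ \sum_{j=1}^3\phi_j(Z_j)+\Delta(X_1)(X_2-X_1)\leq c\text{ on }\Omega\Big\},
\end{equation}
where the $\phi_j$ are $\lambda$-Lipschitz and $\Delta$ is continuous. There is an algorithm which computes $\PP_\lambda(c)$ from $\mu$ and $\lambda$ to any prescribed accuracy.
\end{proposition}

Formula \eqref{dual} is an instance of the duality of \cite{DF}. The proof of the proposition is in the Appendix.

A market is inconsistent exactly when $\PP_1(0)>0$, and this can be detected in finite time. With Theorem \ref{thm:main}(ii), inconsistency is therefore computably equivalent to the halting problem.

\begin{theorem}\label{thm:rate}
Let $\DD$ be $\DD^W$ or $\DD^F$. No algorithm, given a consistent market and a rational $\varepsilon>0$, returns a rational $\lambda$ with $\PP_\infty(c^*)-\PP_\lambda(c^*)\leq\varepsilon$.
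\end{theorem}

\begin{proof}
Let $\mu$ be the market of a machine which halts after exactly $N$ steps, and take $Q$ from Theorem \ref{thm:main}(iii). Then $\DD^W(Q)\leq RC3^{-N}$. By convexity there are rational $r_F,C_F>0$ with $F(r)\leq C_F|r-1|$ for $|r-1|\leq r_F$. So $\DD^F(Q)\leq C_FC3^{-N}$ as soon as $C3^{-N}\leq r_F$.

In either case, unless $N$ is below a computable bound,
\[
\PP_\infty(c^*)-\PP_\lambda(c^*)\geq\delta-\lambda C'3^{-N},
\]
where $C'$ is computable from the machine. Running the supposed algorithm with $\varepsilon=\delta/2$ would give $3^N\leq2\lambda C'/\delta$. We would then have a computable bound on the halting time, and could decide halting.
\end{proof}

\section{Applications}

\subsection{The size of an arbitrage}

An \emph{arbitrage with $n$ calls} is a payoff
\[
\psi=\alpha_0+\sum_{i=1}^n\alpha_i(Z_{j_i}-k_i)^+,\qquad k_i\in[0,R],
\]
which has negative price under $\mu$ and satisfies the following condition. For each $x_1\in[0,R]$ there is $\Delta\in\R$ such that $\psi(x_1,x_2)+\Delta(x_2-x_1)\geq0$ for all $x_2\in[0,R]$.

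\begin{corollary}\label{cor:arb}
A market is inconsistent if and only if it admits an arbitrage with finitely many calls. No computable function of the market bounds the number of calls needed.
\end{corollary}

\begin{proof}
For an arbitrage, conditioning on $X_1$ gives $E_Q[\psi]\geq0$ for all $Q\in\Mart$. So the market is inconsistent. Conversely, if $\PP_1(0)>0$, then \eqref{dual} gives admissible $\phi_j$ with $\sum\int\phi_j\dd\mu_j>0$. Approximate them uniformly from below by piecewise affine functions and change sign.

For fixed $n$, the existence of an arbitrage with $n$ calls is a first order sentence over the real field, because call prices are piecewise quadratic in the strike. It is decidable by Tarski's theorem \cite{Tar}. A computable bound on $n$ would thus contradict Corollary \ref{cor:main}.
\end{proof}

\subsection{Two assets and one date}\label{sec:two}

The same port system gives a result in which the martingale constraint plays no role. In financial terms, the data are the calls on two assets, on their sum and on their spread, at a single maturity.

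\begin{theorem}\label{thm:two}
No algorithm decides, given four probability histograms, whether they are the laws of $X$, $Y$, $X+Y$ and $X-Y$ for some pair of random variables.
\end{theorem}

\begin{proof}
Put $S=X+Y$ and $V=X-Y$. In this proof, the marginals of a measure are its images under $X,Y,S,V$.

\textbf{Step 1}: the construction. Take the system of Lemma \ref{lem:ports} and replace every port by four copies. Number the ports $1,\dots,n$ so that the ports of each variable, and the copies of each port, are consecutive. Let $k^+$ be the cyclic successor of $k$ among the ports of its variable. Then $k$ and $k^+$ have opposite parity. Let $[0,C_1]$ contain all ranges, and now set
\begin{gather*}
H=C_1+1,\qquad M=C_1+H+3,\qquad b_k=(1-\epsilon_k)/2,\\
x_k=10^kM,\qquad D=10^{n+1}M,\qquad h=10^{n+2}M .
\end{gather*}
For $a,b\in\{0,1\}$ define the segment
\[
E_k^{ab}(t)=\big(x_k+bD+2t,\ \ \varphi_k(t)+(b-b_k)(-1)^kH+ah\big).
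\]
Let $F_k^{ab}(t)$ be the point with the same $S$ as $E_k^{ab}(t)$ and the same $V$ as $E_{k^+}^{ab}(t)$. All four coordinates have positive slopes on all segments.

For $i=i(k)$, give $E_k^{ab}$ the weight $g_i^{ab}$ and $F_k^{ab}$ the weight $1-g_i^{ab}$. Here $g_i^{ab}=f_i$ if $a+b$ is even, and $g_i^{ab}=1-f_i$ otherwise. Call the sum $\kappa(f)$.

The $S$- and $V$-marginals do not depend on $f$, since each range is shared by two segments with complementary weights. The same holds for $X$, which does not depend on $a$. By the parity of $k$ and $k^+$, the $Y$-coordinate of $F_k^{ab}(t)$ does not depend on $b$, so these segments contribute a fixed $Y$-marginal. The segments $E_k^{ab}$ change the $Y$-marginal by
\[
(\delta_0-\delta_h)*\big(\delta_0-\tfrac12\delta_H-\tfrac12\delta_{-H}\big)*Lf .
\]
So $\kappa(f)$ has the marginals of $\kappa(0)$ whenever $f$ is a solution.

\textbf{Step 2}: localization. Let $\pi$ have these marginals. Take a point in its support, with $S$ in the range of $E_k^{ab}$ and $V$ in the range of $E_l^{a'b'}$. Up to errors of at most $2M$,
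\begin{align*}
2X&=x_k+x_l+(b+b')D+(a-a')h,\\
2Y&=x_k-x_l+(b-b')D+(a+a')h .
\end{align*}
With the same errors, the supports of the marginals force $2X$ to be of the form $x_m+x_{m'}+2b''D$, and $2Y$ of the form $x_r-x_{r'}+2a''h$ with $r'\in\{r,r^+\}$. All the main terms are multiples of $10M$, so they agree exactly. The equation for $X$ gives $a=a'$. The one for $Y$ then gives $b=b'$ and $l\in\{k,k^+\}$. So the point lies in the product of the $S$-range and the $V$-range of one segment.

\textbf{Step 3}: the segments. Apply the identity \eqref{quad} on each such product, with $\xi,\eta,\zeta$ the local coordinates of $S$, $V$ and $S+V=2X$, and with $\chi,\alpha$ the slopes of $S$ and $V$. The $X$-ranges of two segments are disjoint unless the segments differ only in $a$, in which case $X$ has the same parametrization on both. Hence the three terms on the left are functions of $S$, $V$ and $X$. The integral is the same as under $\kappa(0)$, so $\pi$ is carried by the segments.

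The $S$- and $V$-marginals show that the weights of $E_k^{ab}$ and $F_k^{ab}$ are $g_i^{ab}$ and $1-g_i^{ab}$, for some functions $g_i^{ab}$ with values in $[0,1]$. The $Y$-range of $F_k^{00}$ is shared only with $F_k^{01}$, so $g_i^{01}=1-g_i^{00}$. The $Y$-marginal on $[0,C_1]$ now gives $Lg^{00}=0$.

\textbf{Step 4}: conclusion. Let $\tau$ be one segment $E_k^{00}$ with $i(k)=\theta$, taken with weight $1$. By Lemma \ref{lem:ports} and Steps 1--3, some measure with the marginals of $\kappa(0)$ dominates $\tau$ if and only if $\mach$ does not halt. Equivalently, some nonnegative measure has the marginals of $\kappa(0)-\tau$ if and only if $\mach$ does not halt. If one of these marginals fails to be nonnegative, the machine halts. Otherwise, normalize them and apply the supposed algorithm. This decides halting.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:emot}]
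By Kantorovich--Rubinstein duality, $\PP_\lambda(c)$ is the minimum over all probability measures $Q$ on $\Omega$ of
\[
\sup_{\phi,\Delta}\Big(\sum_j\int\phi_j\dd\mu_j+E_Q\Big[c-\sum_j\phi_j(Z_j)-\Delta(X_1)(X_2-X_1)\Big]\Big).
\]
The set of such $Q$ is convex and weakly compact, so the minimax theorem \cite{Sion} exchanges the two operations. The inner minimum is a pointwise minimum over $\Omega$. Absorbing it into $\phi_1$ gives \eqref{dual}.

Let $\varepsilon=R/n$ with $n\geq2$, and consider the grid of mesh $\varepsilon$ in $[0,R]$. Given a martingale $(X_1,X_2)$ in $\Omega$, proceed in three steps.
\begin{enumerate}
\item Contract both coordinates about $R/2$ by the factor $1-2/n$.
\item Round the first coordinate to a nearest grid point, and add the same correction to the second.
\item Round the second coordinate at random to the two neighbouring grid points, preserving its conditional mean.
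\end{enumerate}
The result is a martingale on the grid. The variables $Z_1,Z_2,Z_3$ have moved by at most $\frac32\varepsilon$, $\frac52\varepsilon$ and $2\varepsilon$. Also round each $\mu_j$ to the grid, which moves it by at most $\varepsilon$ in $W_1$.

The claim $c$ is $1$-Lipschitz in each coordinate. So restricting to martingales on the grid and using the rounded data changes $\PP_\lambda(c)$ by at most $(4+9\lambda)\varepsilon$. The restricted problem is a finite linear program with rational coefficients.
\end{proof}

\end{document}
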